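# Exit-Q Dynamics for Efficient Learning in Stochastic Teams without Episodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Log-linear learning attains the efficient equilibrium of a stochastic team when the value estimates are frozen over growing episodes or updated with vanishing step sizes. We show that this slowdown is a cost of the logit response and can be avoided. In the *exit-Q* dynamics, an agent redraws its action at a state with a probability that decreases exponentially in the value of the current play there. These dynamics are near efficient in every finite stochastic team, for every fixed episode length, for every constant step size, and under exact policy evaluation. No ergodicity is needed. A model-free version stores one action and one number per state, observes only the state and a private noisy reward, and learns in time linear in the number of states. With one bit of feedback, it nearly maximizes welfare in every general-sum stochastic game. Conversely, a regular pairwise revision rule is efficient under exact evaluation only if it ignores the payoff of the alternative action, up to subexponential factors. Among rules with the Gibbs law, this singles out the exit rule.

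## I. INTRODUCTION

Stochastic games (SGs), due to Shapley [1], are the standard model of multi-agent reinforcement learning. When the agents share a common payoff, the game is called a stochastic team, and simple adaptive rules reach some stationary equilibrium [2]. That equilibrium can be far from optimal. In repeated play, log-linear learning solves this selection problem, because its Gibbs stationary law concentrates on the efficient action profiles [3], [4].

Unlu and Sayin [5] carried this result to stochastic teams through the *auxiliary stage game* framework, in which each state has its own game with payoffs given by a Q-function estimate. These payoffs move as the agents learn. Their agents therefore freeze the estimates over synchronized episodes of growing length. Donmez, Unlu and Sayin [6] replace the episodes with vanishing step sizes. In both cases the stage games must come to a standstill, and the agents must observe each other's actions and keep a table over joint actions.

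We ask which revision rules remain efficient when the stage games keep moving, and we obtain three answers.

- The *exit rule*, which looks only at the payoff of the current profile, is near efficient at every speed of the value updates (Theorem 1).
- It remains so when each agent runs ordinary temporal-difference (TD) learning on private noisy rewards, with no model, common clock or observation of the others (Theorem 2). The same theorem covers welfare maximization and play against arbitrary opponents.
- Among regular pairwise rules with the Gibbs law, it is essentially the only one that is efficient under exact evaluation (Theorem 3). Logit-Q with any fixed episode length can select an equilibrium worth only about a $1-\gamma$ fraction of the optimum, where $\gamma$ is the discount factor (Proposition 1).

The key property is a balance law. Under the exit rule, payoffs determine when the agents move but not where they move. Hence the efficient profile accounts for a fixed share of all departures, however the payoffs vary. This law bounds an exponential moment of the loss by the same moment restricted to efficient play. At efficient play, the Bellman equation raises that moment to the power $\gamma$. The resulting inequality takes the place of the tracking argument in [5], [6].

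Several other works address efficient learning in SGs. Zhang et al. [7] treat finite horizons, using vanishing step sizes and observed joint actions. Yongacoglu, Arslan and Yüksel [8] reach team optimality without observing actions, by holding whole strategies fixed over synchronized phases. Kiremitci, Donmez and Sayin [9] use one-bit feedback to optimize more general welfare criteria than ours. They also work in phases and sample whole strategies, whose number is exponential in the number of states. Wang and Wu [10] use value-dependent exploration between epochs to select max-min equilibria. To our knowledge, Theorem 2 is the first efficiency guarantee for all stochastic teams under time-homogeneous, payoff-based dynamics without phases.

The exit rule itself is known for fixed payoffs, as Bouchaud's trap model [11] and as the wait-and-hop scheme in [12]. The balance law is a one-sided form of the no-pumping theorem of Rahav, Horowitz and Jarzynski [13], adapted to simultaneous and unequal revisions. Our converse is modeled on the stochastic pumps of that literature. Multiplying independent signals to obtain a sum of payoffs is an idea from [14], [9].

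Sections II and III give the model and the dynamics. Section IV states the results, Section V proves them, and Section VI gives the example on which logit-Q fails. Section VII concludes. Two technical lemmas are proved in the appendices.

## II. IDENTICAL INTEREST STOCHASTIC GAMES

A stochastic team has $n$ agents, a finite state set $S$, and finite action sets $A^i$ with $|A^i|\ge2$. Let $A=\prod_iA^i$. The common reward is $r:S\times A\to[0,1]$, the transition kernel $p$ is arbitrary, and $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. The efficient values satisfy

$$Q_*(s,a)=r(s,a)+\gamma\sum_{s'}p(s'|s,a)v_*(s'),\qquad v_*(s)=\max_aQ_*(s,a).$$

Fix a maximizer $a_*(s)$ for each $s$. Let $\mathcal F_k$ be the history up to and including the state $s_k$ and profile $a_k$ of stage $k$, and write $\mathrm E_k=\mathrm E[\,\cdot\mid\mathcal F_k]$. We measure inefficiency by the *gap*

$$\Delta_k=v_*(s_k)-Q_*(s_k,a_k)\ge0 .$$

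Theorem 2 allows a more general environment. There, $s_k\in S$ is any adapted process, and agent $i$ observes a reward $r^i_k\in[0,1]$ whose conditional mean $r_k=\mathrm E_kr_k^i$ is the same for all $i$. A *benchmark* is a pair of maps $v_\circ:S\to[0,H]$ and $a_\circ:S\to A$ such that

$$\Delta_k:=v_\circ(s_k)-r_k-\gamma\,\mathrm E_kv_\circ(s_{k+1})\le0\quad\text{whenever }a_k=a_\circ(s_k).\tag{1}$$

In a stochastic team, $(v_*,a_*)$ is a benchmark and the two definitions of $\Delta_k$ agree. By telescoping,

$$\mathrm E\Big[v_\circ(s_k)-\sum_{j\ge0}\gamma^jr_{k+j}\Big]=\sum_{j\ge0}\gamma^j\,\mathrm E\Delta_{k+j}.\tag{2}$$

Small gaps therefore mean near-optimal play from the states that are actually visited.

## III. EXIT-Q LEARNING

Agent $i$ keeps an action $\alpha_k^i(s)$ for each state and plays $a_k^i=\alpha_k^i(s_k)$. The initial actions are arbitrary, and only the entry of the current state can change. To *redraw* is to replace this entry with a uniform sample from $A^i$. All randomizations use fresh independent coins. The parameters are a temperature $\tau>0$ and a revision rate $\omega\in(0,1)$.

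We first keep the information structure of [5]. Given a value estimate $v_k$, let

$$Q_k(s,a)=r(s,a)+\gamma\sum_{s'}p(s'|s,a)v_k(s'),\qquad q_k=Q_k(s_k,a_k).$$

The *critic* that produces $v_k$ can be any of the following.

- **Episodic.** Start from $v_0=0$. After each episode of fixed length $L\ge1$, set $v(s)$ to the average of $q_l$ over the visits $l$ to $s$ in that episode. Unvisited states keep their values. This is the average value update of [5].
- **Incremental.** Start from $v_0=0$ and set $v_{k+1}(s_k)=(1-\beta)v_k(s_k)+\beta q_k$, for a constant $\beta\in(0,1]$.
- **Exact.** Let $v_k$ be the value function of the stationary profile $\alpha_k$.

> **Algorithm 1 (Exit-Q).** At each stage $k$:
> 1. Each agent $i$ plays $\alpha_k^i(s_k)$.
> 2. Each agent independently redraws with probability $\omega e^{-q_k/\tau}$.
> 3. The critic is updated.

In the second version, each agent keeps its own TD estimate [15], starting from an arbitrary $v_0^i\in[0,H]^S$. The estimates stay in this set.

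> **Algorithm 2 (Payoff-based Exit-Q).** At each stage $k$, agent $i$:
> 1. plays $\alpha_k^i(s_k)$;
> 2. redraws with probability $\omega e^{-v_k^i(s_k)/\tau}$;
> 3. observes $r_k^i$ and $s_{k+1}$, and sets
> $$v^i_{k+1}(s_k)=(1-\beta)v_k^i(s_k)+\beta\big(r_k^i+\gamma v_k^i(s_{k+1})\big).$$

To compare revision rules, we use the classical protocol in which one agent revises at a time. A *pairwise rule* is a family of functions $f_\tau:[0,H]^2\to(0,1]$. At each stage, a uniformly picked agent draws a trial action $b$ uniformly and adopts it with probability $f_\tau(x,y)$. Here $x=Q_k(s_k,a_k)$ and $y=Q_k(s_k,b,a_k^{-i})$. We call the rule

- *regular* if $-\tau\log f_\tau$ converges uniformly to a continuous function $R$ as $\tau\to0$;
- *Gibbs* if $e^{x/\tau}f_\tau(x,y)=e^{y/\tau}f_\tau(y,x)$, so that a fixed stage game has stationary law proportional to $e^{Q/\tau}$;
- *efficient* if, with the exact critic, every stochastic team with discount factor $\gamma$ satisfies
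$$\lim_{\tau\to0}\limsup_{K\to\infty}\frac1K\sum_{k<K}\mathrm E\Delta_k=0.$$

The binary logit and Metropolis rules are regular and Gibbs, with $R(x,y)=(x-y)^+$. The exit rule $f_\tau=\omega e^{-x/\tau}$ is also regular and Gibbs, with $R(x,y)=x$.

## IV. MAIN RESULTS

**Theorem 1.** *Let the agents of any stochastic team follow Algorithm 1 with $\omega\le1/(4|A|)$. Put $C=L+1$ for the episodic critic and $C=2$ for the other two. With probability one,*

$$\limsup_{K\to\infty}\frac1K\sum_{k<K}e^{\Delta_k/\tau}\le(2C|A|)^{1/(1-\gamma)}.$$

By Jensen's inequality, the long-run average gap is at most $\tau\log(2C|A|)/(1-\gamma)$. This has the same form as the bound $\tau\log|A|/(1-\gamma)$ on the Q-function error in [5], and it holds even for $L=1$. Also, gaps of size at least $z$ have frequency at most $(2C|A|)^He^{-z/\tau}$. The revision rate need not shrink with $\tau$.

For Algorithm 2, take $\tau\in(0,1]$, put $\Lambda=50n^4H^2e^{H/\tau}/\tau$, and choose

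$$0<\beta\le\frac{\tau^2}{256n^2H^2\log(2\Lambda)},\qquad M=\Big\lceil\frac1\beta\log\frac1\beta\Big\rceil,\qquad 0<\omega\le\min\Big\{\frac1{4nM},\frac1{20|A|}\Big\}.\tag{3}$$

These constants do not depend on $S$ or $p$. Both $\beta$ and $\omega$ can be polynomial in $\tau$.

**Theorem 2.** *Let the agents follow Algorithm 2 under (3), in any environment with a benchmark. For every initial condition and every $K\ge\Lambda|S|/\omega$,*

$$\frac1K\sum_{k<K}\mathrm E\Delta_k\le\tau\log(100|A|),\tag{4}$$

$$\frac1K\sum_{k<K}\mathrm E\Big[v_\circ(s_k)-\sum_{j\ge0}\gamma^jr_{k+j}\Big]\le\frac{\tau\log(100|A|)}{1-\gamma}.\tag{5}$$

*Moreover, $\limsup_K\frac1K\sum_{k<K}\Delta_k\le\tau\log(100|A|)$ with probability one.*

**Corollary 1.**

*(i) Teams. Theorem 2 holds with $v_\circ=v_*$ in every stochastic team. If the agents lower $\tau$ to zero slowly enough on a common schedule, adjusting $\beta$ and $\omega$ by (3), then the fraction of stages with inefficient play tends to zero almost surely.*

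*(ii) General-sum games. Let the agents have different reward functions with values in $[0,1]$, and fix positive weights $\lambda^i$ summing to one. Replace step 2 as follows. Agent $i$ signals discontent with probability $(\omega e^{-v_k^i(s_k)/\tau})^{\lambda^i}$, and all agents redraw exactly when all signal. Then Theorem 2 holds for the welfare $\sum_i\lambda^ir^i$ and its optimal value function, with $n=1$ in $\Lambda$ and (3).*

*(iii) Opponents. Let each $A^i$ be a finite set of mixed actions. Let opponents choose $b_k$ from a finite set by any history-dependent rule, without seeing the team's current random draws. Then Theorem 2 holds for the solution of*

$$v_\circ(s)=\max_{a\in A}\min_b\mathrm E[r+\gamma v_\circ(s')\mid s,a,b].$$

*For one agent in a zero-sum SG, $v_\circ$ tends to the value of the game as $A^1$ becomes dense in the simplex.*

The next theorem shows that ignoring the alternatives is forced.

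**Theorem 3.** *Fix $\gamma\in(0,1)$ and a regular pairwise rule.*

*(i) If the rule is efficient, then $R(x,y)$ does not depend on $y$.*

*(ii) If the rule is Gibbs, then it is efficient if and only if $R(x,y)=x+c$ for a constant $c$.*

## V. PROOFS OF THEOREMS 1, 2 & 3

All the positive results rest on the following balance law, proved in Appendix A.

**Lemma 1.** *Fix $a_\circ\in A$ and $\rho\ge1$, and put $N=2\rho^{2n}|A|$. Suppose that a revising agent $i$ moves to each action other than its current one with probability between $h/(\rho|A^i|)$ and $\rho h/|A^i|$. Let $a$ and $a'$ be the profiles before and after revision. In each case below there is a function $\varphi:A\to\mathbb R$, depending only on $a_\circ$, $\rho$ and the case, such that*

$$\mathrm E\varphi(a')-\varphi(a)\ge h\Big(\frac1N-\mathbf 1\{a=a_\circ\}\Big).\tag{6}$$

*(i) All agents revise independently and $2N\rho h\le1$. In this case $|\varphi|\le n$.*

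*(ii) One uniformly picked agent revises.*

Let $\varphi_s$ be this function for the target $a_\circ(s)$, and define

$$\Phi_k=\frac1\omega\sum_se^{v_\circ(s)/\tau}\varphi_s(\alpha_k(s)),\qquad I_k=\mathbf 1\{a_k=a_\circ(s_k)\}.$$

If the lemma applies at stage $k$ with $h=\omega e^{-q/\tau}$ for an $\mathcal F_k$-measurable $q$, then

$$\mathrm E_k\Phi_{k+1}-\Phi_k\ge e^{(v_\circ(s_k)-q)/\tau}\Big(\frac1N-I_k\Big).\tag{7}$$

Nothing is assumed about how $q$ changes over time.

### A. Proof of Theorem 1

Take $(v_\circ,a_\circ)=(v_*,a_*)$, $\rho=1$ and $N=2|A|$. Each critic satisfies $0\le v_k\le v_*$. For the first two, this follows by induction. Put $u_k=v_*-v_k$ and

$$X_k=v_*(s_k)-q_k=\Delta_k+\gamma\,\mathrm E_ku_k(s_{k+1})\ge\Delta_k.$$

Let $Y_k=e^{X_k/\tau}$ and $W_k=e^{u_k(s_{k+1})/\tau}$. All these variables are bounded. Sums run over $k<K$, and $o(K)$ terms hold almost surely.

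By (7) and the strong law for martingales with bounded increments,

$$\sum Y_k\le N\sum Y_kI_k+o(K).$$

When $I_k=1$ we have $\Delta_k=0$, so Jensen's inequality gives $Y_k\le\mathrm E_kW_k^\gamma$. Therefore

$$\sum Y_k\le N\sum W_k^\gamma+o(K).\tag{8}$$

We claim that each critic satisfies

$$\sum W_k\le C\sum Y_k+o(K).\tag{9}$$

*Episodic critic.* By convexity, $W_k$ is at most the average of $Y_l$ over the visits $l$ to $s_{k+1}$ in the last completed episode that visited this state. That value is replaced at the end of the next episode visiting the state. It is thus used for at most $L+1$ indices $k$, since stage $k+1$ must lie in that next episode or immediately follow it. Likewise, the initial values are used at most $(L+1)|S|$ times in total. This gives (9).

*Incremental critic.* We have $u_{k+1}(s_k)=(1-\beta)u_k(s_k)+\beta X_k$. By convexity, the bounded quantity $\sum_se^{u_k(s)/\tau}$ increases at stage $k$ by at most $\beta(Y_k-e^{u_k(s_k)/\tau})$. Hence $\sum e^{u_k(s_k)/\tau}\le\sum Y_k+O(1)$. Now $u_k(s_{k+1})$ equals $u_k(s_k)$ if $s_{k+1}=s_k$, and equals $u_{k+1}(s_{k+1})$ otherwise. This gives (9) with $C=2$.

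*Exact critic.* Here $X_k=u_k(s_k)$, so $Y_{k+1}=W_k$ on the event $\alpha_{k+1}=\alpha_k$. Given $\mathcal F_k$, this event is independent of $s_{k+1}$ and has probability at least $1-n\omega\ge1/2$. Thus $\mathrm E_kW_k\le2\,\mathrm E_kY_{k+1}$, and the strong law gives (9).

Let $Z=\limsup_K\frac1K\sum Y_k$, which is finite. By (8), (9) and concavity,

$$Z\le N(CZ)^\gamma .$$

Hence $Z\le(NC)^H$. Since $\Delta_k\le X_k$, the theorem follows. ∎

### B. Proof of Theorem 2

Call a stage $k$ *late* if $s_k$ was visited at least $M$ times before $k$. At most $M|S|$ stages are not late. For late $k$, let $l_1>\dots>l_M$ be the latest such visits. Set

$$c_{kl_j}=\frac{\beta(1-\beta)^{j-1}}{1-(1-\beta)^M},$$

and let all other $c_{kl}$ be zero. Then $\sum_lc_{kl}=1$ for late $k$, and $\sum_kc_{kl}\le1$ for every $l$. The next lemma is proved in Appendix B.

**Lemma 2.** *(i) Let $y_k\in[-H,H]^S$ change only at $s_k$, according to*

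$$y_{k+1}(s_k)=(1-\beta)y_k(s_k)+\beta\big(g_k+\gamma y_k(s_{k+1})\big),$$

*where $|g_k+\gamma y_k(s_{k+1})|\le H$. For late $k$,*

$$\Big|y_k(s_k)-\sum_lc_{kl}\big(g_l+\gamma y_{l+1}(s_{l+1})\big)\Big|\le4\beta H.$$

*(ii) Let $\xi_l$ be $\mathcal F_{l+1}$-measurable, with $\mathrm E_l\xi_l=0$ and $|\xi_l|\le G$. The expected number of late $k<K$ with $|\sum_lc_{kl}\xi_l|>t$ is at most $2Ke^{-t^2/(4\beta G^2)}$.*

Put $B=e^{H/\tau}$. The assumptions give

$$M|S|\le\frac{|S|}\omega\le\frac K\Lambda,\qquad 2e^{-\tau^2/(256n^2H^2\beta)}\le\frac1\Lambda,\qquad\frac B\Lambda\le\frac1{50n^4}.\tag{10}$$

**Step 1: The estimates usually agree.** Fix $i$ and apply Lemma 2 to $y_k=v_k^i-v_k^1$, with $g_k=\xi_k=r_k^i-r_k^1$ and $G=1$. Put $D_k=|y_k(s_k)|$, $\eta=\tau/(4n)$ and $t=\eta/(2H)$. By (3), $4\beta H\le t$.

If $k$ is late and $|\sum_lc_{kl}\xi_l|\le t$, then $D_k\le(1-\gamma)\eta+\gamma\sum_lc_{kl}D_{l+1}$. Consequently,

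$$(D_k-\eta)^+\le\gamma\sum_lc_{kl}(D_{l+1}-\eta)^+.$$

By (10), the expected number of other stages $k<K$ is at most $2K/\Lambda$, and $D_k\le H$ at those stages. Summing over $k<K$ and using $l+1\le k$ gives

$$(1-\gamma)\,\mathrm E\sum_{k<K}(D_k-\eta)^+\le\frac{2KH}\Lambda .$$

Call $k$ *good* if $|v_k^i(s_k)-v_k^1(s_k)|\le2\eta$ for all $i$, and *bad* otherwise. The expected fraction $\epsilon$ of bad stages among the first $K$ then satisfies

$$\epsilon\le\frac{2nH^2}{\Lambda\eta},\qquad\text{so that}\qquad B\epsilon\le\frac8{50n^2}.\tag{11}$$

**Step 2: Balance.** Put $X_k=v_\circ(s_k)-v_k^1(s_k)$ and $Y_k=e^{X_k/\tau}$. Note that $Y_k\le e^{v_\circ(s_k)/\tau}\le B$. Define

$$Z=\frac1K\sum_{k<K}\mathrm EY_k,\qquad Z_\circ=\frac1K\sum_{k<K}\mathrm E[Y_kI_k].$$

At a good stage, Lemma 1(i) applies with $h=\omega e^{-v_k^1(s_k)/\tau}$, $\rho=e^{1/(2n)}$ and $N=2e|A|$. Indeed, $2N\rho h\le4e^{3/2}/20<1$. Thus (7) holds with right-hand side $Y_k(1/N-I_k)$.

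At a bad stage, $\Phi$ changes with probability at most $n\omega$, and by at most $2nB/\omega$. So the same inequality holds after subtracting $3n^2B$ from its right-hand side. Since $|\Phi_k|\le n|S|B/\omega$, summing and using (10) and (11) gives

$$\frac ZN\le Z_\circ+\frac{2n|S|B}{\omega K}+3n^2B\epsilon\le Z_\circ+\frac{26}{50}.\tag{12}$$

**Step 3: Recent arrivals contribute at most half.** Call $k$ *settled* if it is late and $I_k=I_{l_1}=\dots=I_{l_M}=1$. Let $Z_1$ be the part of $Z_\circ$ that comes from settled stages.

A *run* at $s$ is a maximal string of consecutive visits to $s$ at which $a_\circ(s)$ is played. Each run has at most $M$ unsettled stages. Each run after the first follows an earlier run that ended with a redraw. Therefore

$$K(Z_\circ-Z_1)\le M|S|B+M\sum_{k<K}\mathrm E\Big[e^{v_\circ(s_k)/\tau}I_k\mathbf 1\{\text{some agent redraws at }k\}\Big].$$

Given $\mathcal F_k$, the bracket has mean at most $2n\omega Y_kI_k$ at a good stage, and at most $n\omega B$ at a bad stage. Since $n\omega M\le1/4$, we get $Z_\circ-Z_1\le B/\Lambda+Z_\circ/2+B\epsilon/4$. Hence

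$$Z_\circ\le2Z_1+\frac6{50}.\tag{13}$$

**Step 4: Contraction.** Apply Lemma 2(i) to $y_k=v_\circ-v_k^1$, with

$$g_k=v_\circ(s_k)-r_k^1-\gamma v_\circ(s_{k+1})=\Delta_k+\xi_k.$$

Here $\mathrm E_k\xi_k=0$ and $|\xi_k|\le H$. If $k$ is settled, then (1) gives $\Delta_l\le0$ whenever $c_{kl}>0$. If also $|\sum_lc_{kl}\xi_l|\le\tau$, then $4\beta H\le\tau$ yields $X_k\le2\tau+\gamma\sum_lc_{kl}X_{l+1}$. By convexity,

$$Y_k\le e^2\sum_lc_{kl}Y_{l+1}^\gamma.$$

By Lemma 2(ii) and (10), the expected number of remaining settled stages is at most $K/\Lambda$. Summing and using concavity gives $Z_1\le e^2Z^\gamma+1/50$. With (12) and (13),

$$Z\le2e|A|\,(2e^2Z^\gamma+1).$$

Either $Z\le1$, or $Z^{1-\gamma}\le2e(2e^2+1)|A|$. In both cases,

$$Z^{1-\gamma}\le86|A|.\tag{14}$$

**Step 5: From estimates to play.** With $y_k$ as in Step 4, the total $\sum_sy_k(s)$ changes at stage $k$ by $\beta(g_k+\gamma y_k(s_{k+1})-X_k)$. Its overall increase is at most $|S|H$. Also, $y_k(s_{k+1})\ge X_{k+1}-2\beta H$ and $|X_k|\le H$. Therefore

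$$\frac1K\sum_{k<K}\mathrm E\Delta_k\le\frac{1-\gamma}K\sum_{k<K}\mathrm EX_k+2\beta H+\frac{2H+|S|H/\beta}K.$$

The first term is at most $\tau\log(86|A|)$, by Jensen's inequality and (14). The second is at most $\tau/128$. Since $\omega\le\beta$, the third is at most $3H/\Lambda\le3\tau/50$. The total is below $\tau\log(100|A|)$, which proves (4).

The initial condition was arbitrary, so (4) holds for any $K$ consecutive stages, conditionally on the history at their start. Together with (2), this gives (5). The strong law for martingales, applied to consecutive blocks of $K$ stages, gives the almost sure bound. ∎

*Proof of Corollary 1.* (i) The first claim is immediate. For the second, let block $j$ have length $K_j=\lceil j^{1/4}\rceil$, and let $\tau_j\to0$ so slowly that $\Lambda_j/\omega_j=o(K_j)$. For large $j$, the total gap in block $j$ has conditional mean at most $K_j\tau_j\log(100|A|)$. Since $\sum_jK_j^2/j^2<\infty$, the accumulated deviations from these means are $o(j)$ almost surely. So the average gap tends to zero. The positive gaps take finitely many values, which proves the claim.

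(ii) The sum $\bar v_k=\sum_i\lambda^iv_k^i$ follows the TD recursion for the reward $\sum_i\lambda^ir_k^i$. All agents signal with probability $\omega e^{-\bar v_k(s_k)/\tau}$, and the new profile is then uniform on $A$. This is Algorithm 2 for a single agent with action set $A$.

(iii) The equation defines a contraction on $[0,H]^S$, and any maximizing $a_\circ$ satisfies (1). For one agent, these contractions converge uniformly to Shapley's operator as the grid becomes dense. Their fixed points therefore converge to its fixed point. ∎

### C. Proof of Theorem 3

We use a family of teams with binary actions and three states $s^0,s^+,s^-$. Actions matter only at $s^0$, and only through the *count* $j$ of agents playing 1. Choose any $x_j\in[0,H]$ and $w_j\in(1-\gamma,1)$ for $0\le j\le n$.

- At $s^+$ and $s^-$ the rewards are 1 and 0, respectively. The game returns to $s^0$ with probability $\delta$ and otherwise stays.
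- At $s^0$ the reward is $x_j/H$, and the game stays with probability $\theta_j$. When it leaves, it goes to $s^+$ with probability $x_j/H$ and otherwise to $s^-$.

Put $\kappa=\gamma\delta/(1-\gamma+\gamma\delta)$. For small $\delta>0$, we can choose $\theta_j\in(0,1)$ so that $1-w_j=\gamma(\theta_j+(1-\theta_j)\kappa)$.

A stationary profile with value $x$ at $s^0$ has values $(1-\kappa)H+\kappa x$ at $s^+$ and $\kappa x$ at $s^-$. Substituting, its Q-function at $s^0$ is

$$Q(s^0,j)=x+w_j(x_j-x).\tag{15}$$

In particular, a profile with count $j$ has value $x_j$ at $s^0$.

*(i)* By continuity, it suffices to treat $x\in(0,H)$. Suppose that $R(x,\cdot)$ is not constant. Then it fails to be locally constant at some $y\in(0,H)\setminus\{x\}$. For $w$ close to 1, the point $x'=x+(y-x)/w$ lies in $(0,H)$. Varying $w$ slightly, and relabeling if necessary, we find $w,w'\in(1-\gamma,1)$ with

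$$\chi:=R\big(x,x+w'(x'-x)\big)-R\big(x,x+w(x'-x)\big)>0.$$

Take $n=3m$, and let $(x_j,w_j)$ repeat the pattern $(x,w),(x',w),(x',w')$, starting at $j=0$. With the exact critic, the counts at successive visits to $s^0$ form an irreducible birth-death chain. By (15), its stationary law $\mu_\tau$ satisfies

$$\tau\log\frac{\mu_\tau(j+1)}{\mu_\tau(j)}\to R\big(x_{j+1},x_{j+1}+w_j(x_j-x_{j+1})\big)-R\big(x_j,x_j+w_{j+1}(x_{j+1}-x_j)\big).$$

Over one period, these limits add up to $\chi$: the middle one is zero, and the terms $R(x',x'+w(x-x'))$ cancel.

Now change $x_0$ to $H$. This alters only the first limit, by an amount independent of $m$. For a large fixed $m$, we thus have $\mu_\tau(0)/\mu_\tau(n)\to0$, and hence $\mu_\tau(0)\to0$.

Count 0 is the only efficient count. By (15), every other count has gap at least $(1-\gamma)(H-\max\{x,x'\})>0$. The state $s^0$ has long-run frequency at least $\min\{\delta,\min_j\theta_j\}$, whatever $\tau$ is. So the rule is not efficient.

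*(ii)* A Gibbs rule satisfies $R(x,y)-R(y,x)=x-y$. If it is efficient, then (i) gives $R(x,y)=x+c$.

Conversely, suppose that $R(x,y)=x+c$. Then $f_\tau(x,y)$ is within a factor $\rho_\tau=e^{o(1/\tau)}$ of $e^{-(x+c)/\tau}$, uniformly in $(x,y)$. Repeat the proof of Theorem 1 with Lemma 1(ii) and $\omega=e^{-c/\tau}$. The trial action equals the current action with probability at least $1/|A|$, so (9) holds for the exact critic with $C=|A|$. The long-run average gap is then at most $\tau H\log(2\rho_\tau^{2n}|A|^2)$ almost surely. By boundedness, the same bound holds for its expectation, and it tends to zero. ∎

## VI. AN ILLUSTRATIVE EXAMPLE

Theorem 3 concerns the exact critic. The same mechanism defeats the dynamics of [5] when the episodes do not grow.

In those dynamics, a revising agent plays the logit response to $Q_k(s_k,\cdot)$, given the latest actions of the others. Either one uniformly picked agent revises, or each agent revises with a fixed probability in $(0,1)$. The critic is the episodic one, or its variant that averages only over the most frequently played profiles.

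**Proposition 1.** *For every $\gamma\in(0,1)$ and $\varepsilon>0$, there is a team with four agents, three states and positive transition probabilities that has the following property. It has an inefficient stationary equilibrium whose value at one state is at most $1-\gamma+\varepsilon$ times the optimum. For every fixed $L$ and every variant above, the latest actions form this equilibrium, up to payoff-irrelevant actions, with a probability $P_k$ satisfying $\lim_{\tau\to0}\liminf_kP_k=1$.*

*Proof.* Use the construction of Section V-C with three agents, and add a fourth whose actions are irrelevant. Let $x_1=x_2=0$ and $x_3=H$. Choose $w_1,w_2$ and $x_0$ so that

$$w_2/w_1<x_0/H<\min\{1,1-\gamma+\varepsilon\}.$$

Let $v^{(j)}$ and $Q^{(j)}$ be the values of the profile with count $j$. Put $d_{jj'}=(Q^{(j)}(s^0,j)-Q^{(j)}(s^0,j'))^+$. By (15), $d_{01}=w_1x_0$, $d_{32}=w_2H$ and $d_{21}=d_{10}=0$. So for some $\eta>0$,

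$$d_{01}>d+9\eta,\qquad d:=d_{32}+d_{21}+d_{10}.$$

All the inequalities are strict, so they persist when we mix the kernel with a small uniform component. Count 0 is an equilibrium because $d_{01}>0$.

Say that the system *rests at $j$* at the start of an episode if the count is $j$ and $\|v-v^{(j)}\|_\infty\le\eta$. While the count stays at $j$, neither critic increases this distance. The distance shrinks by a factor $\gamma$ over any group of episodes that visits all states.

At each stage, there is a probability bounded below, uniformly in $\tau$, that none of the three agents revises and that any prescribed state comes next. From any configuration, the system therefore comes to rest at its current count within a bounded number of episodes, with probability bounded below.

From rest at $j$, a step to $j-1$ at the start of an episode at $s^0$ has probability at least a constant times $e^{-(d_{j,j-1}+2\eta)/\tau}$. Hence there are $T$ and $c>0$, independent of $\tau$, such that from any configuration the system rests at 0 after $T$ episodes with probability at least

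$$p_{\rm in}=c\,e^{-(d+6\eta)/\tau}.$$

From rest at 0, the count changes during an episode with probability at most

$$p_{\rm out}=3Le^{-(d_{01}-2\eta)/\tau}.$$

If the count does not change, the system still rests at 0. The probability $z_t$ of not resting at 0 at the start of episode $t$ thus obeys $z_{t+T}\le(1-p_{\rm in})z_t+Tp_{\rm out}$. It follows that

$$\limsup_k(1-P_k)\le Tp_{\rm out}/p_{\rm in}+p_{\rm out}=O(e^{-\eta/\tau}).$$

∎

In the same team, with the same episodic critic and the same $L$, Theorem 1 shows that exit-Q plays efficiently with frequency tending to one as $\tau\to0$.

## VII. CONCLUSIONS

The logit and exit rules have the same stationary law in a fixed game, but they behave differently in a stochastic team. When a rule compares alternatives, the moving continuation values can push play steadily away from the optimum. A rule that controls only the time of departure obeys a balance law, and this law combines with the Bellman equation to give efficiency without episodes, ergodicity or observation of actions.

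The guarantees are time averages along the trajectory. The agents are satisficers who need not move to better replies, and they share $\tau$, $\beta$ and $\omega$. The payoff-based version also needs revisions to be slower than its TD updates. Our bound on its learning time is linear in $|S|$ but exponential in $H/\tau$. Whether equally simple dynamics can learn in time polynomial in the accuracy remains open.

## APPENDIX A. PROOF OF LEMMA 1

Put $\pi_i=1/(\rho^2|A^i|)$, $\pi=\prod_i\pi_i=2/N$ and $m_i=\mathbf 1\{a^i=a_\circ^i\}$. For $z\in[0,1]$, define

$$G(a,z)=\prod_i\big(\pi_i+z(m_i-\pi_i)\big),\qquad\psi(a)=\int_0^1\frac{G(a,z)-\pi}z\,dz.$$

Each factor lies in $[0,1]$. We have $G(a,0)=\pi$, $G(a,1)=\mathbf 1\{a=a_\circ\}$ and $|\partial_zG|\le n$. Hence $|\psi|\le n$.

A revising agent with $m_i=0$ moves to $a_\circ^i$ with probability at least $\rho h\pi_i$. One with $m_i=1$ leaves with probability at most $\rho h(1-\pi_i)$. In both cases,

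$$\mathrm Em_i'-\pi_i\ge(1-\rho h)(m_i-\pi_i).\tag{16}$$

*(i)* Here $\rho h\le\pi/4$. Independence and (16) give $\mathrm EG(a',z)\ge G(a,(1-\rho h)z)$. After a change of variable,

$$\mathrm E\psi(a')-\psi(a)\ge\int_{1-\rho h}^1\frac{\pi-G(a,z)}z\,dz.$$

If $a\ne a_\circ$, one factor of $G$ equals $\pi_i(1-z)$, which is at most $\pi/4$ on this interval. The integral is then at least $\frac34\pi\rho h$. If $a=a_\circ$, the integral is at least $-\frac43(1-\pi)\rho h$. So $\varphi=3\psi/(4\rho)$ satisfies (6).

*(ii)* The function $G$ is affine and nondecreasing in each $m_i$. Averaging (16) over the picked agent gives

$$\mathrm EG(a',z)-G(a,z)\ge-\frac{\rho h}n\,z\,\partial_zG(a,z).$$

Dividing by $z$ and integrating yields

$$\mathrm E\psi(a')-\psi(a)\ge\frac{\rho h}n\big(\pi-\mathbf 1\{a=a_\circ\}\big).$$

So $\varphi=n\psi/\rho$ satisfies (6). ∎

## APPENDIX B. PROOF OF LEMMA 2

*(i)* Put $\vartheta=(1-\beta)^M$, so that $\vartheta\le\beta$. Unrolling the last $M$ updates at $s_k$ gives

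$$y_k(s_k)=\vartheta\,y_{l_M}(s_k)+(1-\vartheta)\sum_lc_{kl}\big(g_l+\gamma y_l(s_{l+1})\big).$$

This differs from the weighted sum on its right by at most $2\beta H$. Each update changes an entry by at most $2\beta H$. Replacing $y_l(s_{l+1})$ with $y_{l+1}(s_{l+1})$ therefore costs at most another $2\beta H$.

*(ii)* Fix a deterministic stage $m<K$. For $1\le j\le M$, give the $j$-th visit to $s_m$, counted from stage $m$ inclusive, the weight $\beta(1-\beta)^{M-j}/(1-\vartheta)$. Give all other stages weight zero.

These weights $\tilde c_l$ are $\mathcal F_l$-measurable for $l\ge m$. They sum to at most 1 and each is at most $2\beta$, so $\sum_l\tilde c_l^2\le2\beta$. By Hoeffding's lemma, for every real $\lambda$ the process

$$\exp\Big(\lambda\sum_{m\le l<k}\tilde c_l\xi_l-\frac{\lambda^2G^2}2\sum_{m\le l<k}\tilde c_l^2\Big)$$

is a supermartingale. Optimizing over $\lambda$ gives

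$$\Pr\Big(\Big|\sum_{m\le l<K}\tilde c_l\xi_l\Big|>t\Big)\le2e^{-t^2/(4\beta G^2)}.$$

At most one late stage $k<K$ has $l_M=m$, and for that stage this sum equals $\sum_lc_{kl}\xi_l$. Summing over $m<K$ proves the claim. ∎
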